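# Fixed Points in Two-Neuron Discrete Time Recurrent Networks: Stability Regions from the Characteristic Polynomial

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a recurrent network of two sigmoid neurons with nonzero weights. Tiňo, Horne and Giles proved that if the two cross-connections have the same sign, then at an attractive fixed point the sigmoid slope of each neuron is less than the reciprocal of the absolute value of its self-loop weight. Their proof examines arrangements of lines and hyperbolas, according to the signs of the self-loops. We give a three-sentence proof without cases: the characteristic polynomial of the Jacobian is negative at both diagonal entries, which therefore lie between the eigenvalues. The same polynomial gives the companion conditions for attractive points and saddles. For cross-connections of the same sign, it also excludes repellors under a weaker condition on the weights than theirs.

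## 1 Introduction

This note concerns the location of attractive fixed points in discrete-time networks of two neurons. Such points store the patterns of an associative memory [4]. They also represent loops of a finite state machine that a network has learned to imitate [7]. In both settings one would like to read off from the weights where they can lie.

Much of the earlier work assumes symmetric weights. Under that assumption, Marcus and Westervelt [6] used an energy function to show that the only attractors are fixed points and cycles of period two. Chen and Aihara [1] related stable fixed points to local minima of an energy. In another direction, Hirsch [3] showed that stable fixed points approach saturation at high gain when all neurons are self-exciting or all are self-inhibiting.

Tiňo, Horne and Giles [8], extending [7], treated two neurons with arbitrary nonzero weights. We take Theorem 1 of [8] as its main theorem, since both the saturation rate and the account of saddle node bifurcations in that paper rest on it. The proof there separates three sign patterns of the self-loops. It squares inequalities containing the square root of the discriminant, and then selects the relevant branches of the resulting hyperbolas, whose shape depends on the determinant of the weight matrix. The journal article [9], according to its abstract, also argues geometrically in the space of sigmoid derivatives.

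We replace this analysis by a substitution into the characteristic polynomial. The underlying fact is classical: it is the $2\times2$ case of the interlacing of eigenvalues and diagonal entries, usually stated for symmetric matrices [5, Chapter 4]. We derive it in the course of the proof. Our contribution is the observation that nothing else is needed. The stability regions and the use of sigmoid derivatives as coordinates are due to [7, 8].

Section 2 fixes the terminology. Section 3 proves the main theorem and then its companions. Section 4 translates the results into neuron activations. Section 5 shows that the main theorem remains valid when Lyapunov stability is dropped from the definition of an attractive point.

## 2 Dynamical systems

Let $f$ be a $C^1$ map of an open subset of $\mathbb R^n$ into itself, and let $z^*$ be a fixed point. We call $z^*$ *attractive* if it is asymptotically stable, that is, if it is Lyapunov stable and all orbits starting near it converge to it. We call it a *repellor* if all eigenvalues of $Df(z^*)$ have modulus greater than one. We call it a *saddle* if some have modulus greater than one and the others have modulus less than one.

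The only result we import is the principle of linearized stability [2, Chapter 4], which is also the starting point of [8]:

* **(L1)** If every eigenvalue of $Df(z^*)$ satisfies $|\lambda|<1$, then $z^*$ is attractive.
* **(L2)** If $z^*$ is attractive, then every eigenvalue of $Df(z^*)$ satisfies $|\lambda|\le1$.

In [8], (L2) is used with strict inequality. We need only the form above, so attractive points that are not hyperbolic are covered too.

## 3 Qualitative analysis

The network is the map of $(0,1)^2$ given by

$$f(x,y)=\big(g(ax+by+t_1),\ g(cx+dy+t_2)\big),\qquad g(\ell)=\frac1{1+e^{-\ell}}, \tag{1}$$

with nonzero real weights $a,b,c,d$ and real biases $t_1,t_2$. Put

$$\phi(x,y)=(G_1,G_2)=\big(x(1-x),\ y(1-y)\big)\in(0,\tfrac14]^2 .$$

Since $g'=g(1-g)$, the Jacobian at a fixed point $(x,y)$ is

$$J=\begin{pmatrix}aG_1&bG_1\\ cG_2&dG_2\end{pmatrix}.$$

Write $p=aG_1$ and $q=dG_2$ for its diagonal entries. Its characteristic polynomial is

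$$\chi(\lambda)=(\lambda-p)(\lambda-q)-bc\,G_1G_2. \tag{2}$$

**Theorem 1** ([8, Theorem 1])**:** *Let $bc>0$. At every attractive fixed point $(x,y)$ of (1),*

$$\phi(x,y)\in\Big(0,\frac1{|a|}\Big)\times\Big(0,\frac1{|d|}\Big).$$

**Proof:** By (2), $\chi(p)=\chi(q)=-bc\,G_1G_2<0$. A monic real quadratic can be negative only strictly between two real roots, so $J$ has real eigenvalues $\lambda_-<\lambda_+$ with

$$p,\,q\in(\lambda_-,\lambda_+). \tag{3}$$

At an attractive point $\lambda_\pm\in[-1,1]$ by (L2), hence $|a|G_1<1$ and $|d|G_2<1$. $\square$

Two textbook methods would also shorten the proof in [8], but both take more steps. The trace-determinant (Jury) test first shows that $p$ and $q$ lie on the same side of $1$ and on the same side of $-1$, after which the wrong sides must be excluded. Alternatively, one can conjugate $J$ to a symmetric matrix and apply the Rayleigh principle, with a further argument for strictness. The proof above needs no root test, change of basis or eigenvalue formula.

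No smaller region depending only on $a$ and $d$ would do. Indeed, take any $(x,y)$ with $|p|,|q|<1$. For small $b=c>0$ the roots of (2) lie in $(-1,1)$, and the biases can then be chosen to make $(x,y)$ a fixed point.

We turn to the companion results. Put

$$\kappa=1-\frac{bc}{ad},\qquad \tilde a=\kappa a=a-\frac{bc}{d},\qquad \tilde d=\kappa d=d-\frac{bc}{a},$$

so that $\det J=\kappa pq$. When $bc<0$, the nesting in (3) is reversed: real eigenvalues lie between the diagonal entries. Part (i) below is Theorem 2 of [8], and part (ii) contains its Corollary 2.

**Theorem 2:** *Let $bc<0$. A fixed point $(x,y)$ of (1) is attractive whenever*

$$|p|<1,\qquad |q|<1,\qquad |\kappa pq|<1. \tag{4}$$

*In particular, it is attractive in each of the following situations.*

*(i) Either $ad>0$, or $ad<0$ and $|ad|\le|bc|/2$; and*

$$\phi(x,y)\in\Big(0,\frac1{|a|}\Big)\times\Big(0,\frac1{|\tilde d|}\Big)\ \cup\ \Big(0,\frac1{|\tilde a|}\Big)\times\Big(0,\frac1{|d|}\Big).$$

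*(ii) $ad<0$, $|ad|\ge|bc|/2$, and $\phi(x,y)\in(0,1/|a|)\times(0,1/|d|)$.*

**Proof:** Assume (4). By (2), a real eigenvalue satisfies $(\lambda-p)(\lambda-q)<0$, so it lies between $p$ and $q$ and has modulus less than one. A nonreal eigenvalue satisfies $|\lambda|^2=\det J=\kappa pq<1$. Thus (L1) applies.

In (i) we have $bc/(ad)<0$ or $bc/(ad)\ge2$, so $|\kappa|\ge1$. The condition on $\phi$ says that $|p|,|\kappa q|<1$ or $|\kappa p|,|q|<1$, and either alternative gives (4). In (ii) we have $0<bc/(ad)\le2$, so $|\kappa|\le1$, and $|p|,|q|<1$ gives (4). $\square$

The next theorem treats the sign pattern listed first in Corollary 3 of [8].

**Theorem 3:** *Let $bc>0$ and $ad<0$. A fixed point of (1) with $\phi(x,y)\in(0,1/|\tilde a|)\times(0,1/|\tilde d|)$ is attractive.*

**Proof:** Here $\kappa>1$, and $\kappa p$, $\kappa q$ are points of $(-1,1)$ on opposite sides of zero. From $\chi(\lambda)=\lambda^2-(p+q)\lambda+\kappa pq$ we get

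$$\chi(0)=\kappa pq<0,\qquad \chi(\kappa p)=\kappa(\kappa-1)p^2>0,\qquad \chi(\kappa q)=\kappa(\kappa-1)q^2>0 .$$

So one eigenvalue lies between $0$ and $\kappa p$, and the other between $0$ and $\kappa q$. Thus (L1) applies. $\square$

Saddles and repellors are handled by (3), whose derivation used only $bc>0$.

**Theorem 4:** *Let $bc>0$.*

*(i) If $ad\ge bc/2$, then every fixed point of (1) with $\min\{|p|,|q|\}\le1\le\max\{|p|,|q|\}$ is a saddle.*

*(ii) If $|ad-bc|\le4\max\{|a|,|d|\}$, then (1) has no repellors.*

**Proof:** At a fixed point let $m=\min\{|p|,|q|\}$ and $M=\max\{|p|,|q|\}$, and order the eigenvalues so that $|\lambda_1|\ge|\lambda_2|$. By (3), $|\lambda_1|>M$. Since $|\lambda_1\lambda_2|=|\kappa|mM$, it follows that

$$|\kappa|m\le1\quad\Longrightarrow\quad|\lambda_2|\le M/|\lambda_1|<1. \tag{5}$$

In (i), $|\kappa|\le1$ and $m\le1\le M$, so $|\lambda_2|<1<|\lambda_1|$. In (ii), the bounds $G_1,G_2\le1/4$ give

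$$|\kappa|m\le\frac{|ad-bc|}{|ad|}\cdot\frac{\min\{|a|,|d|\}}4=\frac{|ad-bc|}{4\max\{|a|,|d|\}}\le1,$$

so (5) applies at every fixed point. $\square$

The condition excluding repellors at the end of Section 3 of [8] is $|ad-bc|\le4\min\{|a|,|d|\}$. Part (ii) replaces the minimum by the maximum.

## 4 Position of the fixed points

For $u>4$ let $\Delta(u)=\frac12\sqrt{1-4/u}$. Since $x(1-x)=\frac14-(x-\frac12)^2$, we have

$$u\,x(1-x)<1\iff|x-\tfrac12|>\Delta(u). \tag{6}$$

Theorem 1 and (6) immediately give the saturation estimate, Corollaries 1 and 1.1 of [8].

**Corollary 1:** *Let $bc>0$ and $|a|,|d|>4$. Every attractive fixed point of (1) satisfies $|x-\frac12|>\Delta(|a|)$ and $|y-\frac12|>\Delta(|d|)$. Its distance from the nearest vertex of the unit square is therefore less than*

$$\sqrt{\big(\tfrac12-\Delta(|a|)\big)^2+\big(\tfrac12-\Delta(|d|)\big)^2}.$$

The fixed points are the intersections of the curves

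$$y=\frac{g^{-1}(x)-ax-t_1}{b},\qquad x=\frac{g^{-1}(y)-dy-t_2}{c}.$$

For $a>4$, the turning points of the first curve divide it into a *middle branch*, where $|x-\frac12|<\Delta(a)$, and two *outer branches*, where $|x-\frac12|>\Delta(a)$. By (6), $p<1$ exactly on the outer branches. For $d>4$ the same holds for the second curve and $q$. Theorems 1 and 4(i) now give the description that underlies the discussion of bifurcations in [8].

**Corollary 2:** *Let $bc>0$ and $a,d>4$. An attractive fixed point of (1) lies on an outer branch of each curve. If also $ad\ge bc/2$, then every intersection of the middle branch of one curve with an outer branch of the other is a saddle.*

## 5 Attraction without Lyapunov stability

The wording of the definition in [8] asks only that nearby orbits converge to the fixed point, and the eigenvalue criterion is then quoted without proof. The textbook statement (L2) does not cover that weaker definition. A proof of Theorem 1 by eigenvalues, whether the original or ours, needs the following supplement if the definition is read literally. We use the energy of Marcus and Westervelt [6], together with the familiar argument that an attracting point minimizes such a function (see [1, Theorem 3.3]).

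**Theorem 5:** *Let $bc>0$, and suppose that all orbits of (1) starting near a fixed point $z^*$ converge to it. Then the eigenvalues of $J$ at $z^*$ lie in $[-1,1]$, and so the conclusion of Theorem 1 holds at $z^*$.*

**Proof:** Let $W=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ and $G=\operatorname{diag}(G_1,G_2)$, so that $J=GW$. Since $|c|b=|b|c$, the matrix $W$ is self-adjoint for the inner product $\langle u,v\rangle=|c|u_1v_1+|b|u_2v_2$.

For $u,v$ in the translated square $(0,1)^2-z^*$, put

$$F(u)=f(z^*+u)-z^*,\qquad H_i(v_i)=g^{-1}(z_i^*+v_i)-g^{-1}(z_i^*).$$

Then $H_i(F_i(u))=(Wu)_i$ for $i=1,2$. Define

$$B(v)=|c|\int_0^{v_1}H_1(s)\,ds+|b|\int_0^{v_2}H_2(s)\,ds,\qquad E(u,v)=B(u)+B(v)-\langle Wu,v\rangle .$$

The function $E$ is symmetric. It is convex in $v$ because each $H_i$ is increasing, and its gradient in $v$ vanishes at $v=F(u)$. Hence, for $u$ near $0$ and any $v$,

$$E(u,v)\ge E(u,F(u))=E(F(u),u)\ge E(F(u),F^2(u))\ge\cdots\longrightarrow E(0,0)=0. \tag{7}$$

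Let $\lambda$ be an eigenvalue of $J$. It is real by (3), so it has a real eigenvector $w$, and $Ww=\lambda G^{-1}w$. Since $H_i(0)=0$ and $H_i'(0)=1/G_i$, we have $B(v)=\frac12\langle G^{-1}v,v\rangle+o(|v|^2)$. Therefore

$$E(\varepsilon w,\varepsilon\lambda w)=\tfrac12\varepsilon^2(1-\lambda^2)\langle G^{-1}w,w\rangle+o(\varepsilon^2)\qquad(\varepsilon\to0).$$

As $\langle G^{-1}w,w\rangle>0$, (7) forces $\lambda^2\le1$. Now (3) gives $|p|,|q|<1$. $\square$

## 6 Conclusion

The sign of $bc$ determines how the eigenvalues and the diagonal entries of the Jacobian are nested. For $bc>0$ the diagonal entries lie between the eigenvalues. This proves the main theorem of [8] for all signs of the self-loops at once. For $bc<0$ any real eigenvalues lie between the diagonal entries. The companion results follow once the determinant is taken into account.

The proof of Theorem 1 uses only the positivity of the slopes $G_1$ and $G_2$. For $bc>0$, the bounds $|a|G_1<1$ and $|d|G_2<1$ therefore hold at attractive fixed points for any $C^1$ transfer functions with positive derivative, with $G_i$ denoting the slope of neuron $i$ at the fixed point.

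## References

[1] L. Chen and K. Aihara. Chaos and asymptotical stability in discrete-time neural networks. *Physica D*, 104:286–325, 1997. arXiv:chao-dyn/9701020.

[2] S. Elaydi. *An Introduction to Difference Equations*. Third edition, Springer, New York, 2005.

[3] M.W. Hirsch. Saturation at high gain in discrete time recurrent networks. *Neural Networks*, 7(3):449–453, 1994.

[4] J.J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. *Proceedings of the National Academy of Sciences USA*, 81:3088–3092, 1984.

[5] R.A. Horn and C.R. Johnson. *Matrix Analysis*. Second edition, Cambridge University Press, 2013.

[6] C.M. Marcus and R.M. Westervelt. Dynamics of iterated-map neural networks. *Physical Review A*, 40:501–504, 1989.

[7] P. Tiňo, B.G. Horne, and C.L. Giles. Finite state machines and recurrent neural networks – automata and dynamical systems approaches. Technical Report CS-TR-3396, University of Maryland, 1995.

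[8] P. Tiňo, B.G. Horne, and C.L. Giles. Fixed points in two-neuron discrete time recurrent networks: stability and bifurcation considerations. Technical Report UMIACS-TR-95-51 and CS-TR-3461, University of Maryland, 1995.

[9] P. Tiňo, B.G. Horne, and C.L. Giles. Attractive periodic sets in discrete-time recurrent networks (with emphasis on fixed-point stability and bifurcations in two-neuron networks). *Neural Computation*, 13(6):1379–1414, 2001.
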